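\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\bL}{\mathbf L}
\newcommand{\bC}{\mathbf C}
\newcommand{\bS}{\mathbf S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Approximate Tracking for Stochastic Evolution Equations with Constant Control Operators: Nested Square Roots and a Brjuno-Type Threshold}
\author{Claude}
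\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the trajectories of a controlled stochastic evolution equation are dense among all square integrable adapted processes. The control is unconstrained and enters the drift and the diffusion through constant bounded operators. The lower order terms are random and Lipschitz. For linear equations, this density is the unique continuation property that Frankowska and L\"u assume in order to obtain normal multipliers under state constraints. For every contraction semigroup, we characterize it by a linear operator inequality. For analytic contraction semigroups, it holds if and only if an explicit sequence of nested operator square roots tends to zero. The resulting threshold is of Brjuno type. Suppose that the generator is bounded and that the control acts by the identity in the drift and by a forward shift with weights $d_k\in(0,1]$ in the diffusion. Then density holds exactly when $\sum_k2^{-k}\log(1/d_k)=\infty$. We also find the exact threshold for a family of stochastic heat and Schr\"odinger equations.
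\end{abstract}

\section{Introduction}

Fix $T>0$ and separable real Hilbert spaces $H$, $H_1$ and $V$. Let $(\Omega,\cF,\F,\mathbb P)$ satisfy the usual conditions and carry a cylindrical $\F$-Brownian motion $W$ over $V$. The filtration may be larger than that of $W$. Write $\cL_2$ for the Hilbert--Schmidt operators from $V$ to $H$, and let $A$ generate a $C_0$-semigroup of contractions $\{S(t)\}_{t\ge0}$ on $H$. Given $B\in\cL(H_1;H)$ and $D\in\cL(H_1;\cL_2)$, we study the system
\begin{equation}\label{sys}
\begin{cases}
dx=\big(Ax+f(t,x)+Bu\big)dt+\big(\sigma(t,x)+Du\big)dW(t)&\text{in }(0,T],\\
x(0)=\nu_0\in H.
\end{cases}
\end{equation}
Here $u\in L^2_\F(0,T;H_1)$, and $f,\sigma$ are random and Lipschitz in $x$. Let $x^u$ be the mild solution. We call \eqref{sys} \emph{trackable} if
\[
\inf_u\ \E\int_0^T|x^u(t)-\beta(t)|^2dt=0\qquad\text{for every }\beta\in L^2_\F(0,T;H).
\]

\noindent{\bf Problem (TP)} {\it For which $A$, $B$ and $D$ is \eqref{sys} trackable?}

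\medskip

The question arises from the work of Frankowska and L\"u \cite{FL} on optimality conditions under state constraints. Their linearized system has the form \eqref{sys}, with $f=a_1(t)x$ and $\sigma=b_1(t)x$, whenever the control derivatives $a_2$ and $b_2$ along the optimal pair are constant. To make the multiplier of the cost nonzero, they consider the transposition solution of
\begin{equation}\label{adj}
dy=-\big(A^*y+a_1^*y+b_1^*Y+\alpha\big)dt+Y\,dW(t),\qquad y(T)=0,
\end{equation}
with an unknown source $\alpha\in L^2_\F(0,T;H)$, and they assume
\begin{equation}\label{UC}
B^*y+D^*Y=0\quad\Longrightarrow\quad\alpha=0.
\end{equation}
This is their condition (AAS1).\footnote{In the arXiv version, whose numbering we use, the condition is printed with $a_1,b_1$ in place of $a_2,b_2$. The duality identity in the proof of \cite[Proposition 3.1]{FL} shows that $a_2,b_2$ are meant.} It is the dual form of trackability. The one sufficient condition offered in \cite{FL} is that $B^*$ be injective and $D=0$, which excludes a controlled diffusion.

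When $D\ne0$, even $B=I$ is not enough, because each correction of the state creates new noise. A heuristic suggests what to expect. Holding a coordinate at size $\eps$ against a noise of intensity $s$ takes a control of size $s^2/\eps$. This control is then a noise for another coordinate. Intensities are thus squared at every step, and $D$ has to damp them at a doubly exponential rate. Our results are as follows.

\begin{itemize}
\item For every $A$, trackability is equivalent to the absence of nonzero nonnegative solutions of a linear operator inequality. It implies approximation in mean square, uniformly in time, of mean square continuous targets starting at $\nu_0$ (Theorem \ref{th-general}). This is the form needed for normality.
\item If $S(\cdot)$ is analytic, trackability holds if and only if an explicit sequence of nested square roots tends to zero (Theorem \ref{th-root}). For bounded $A$ and $B=I$, the condition reads
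\[
\sqrt{D^*\sqrt{D^*\sqrt{\cdots}\,D}\,D}=0.
\]
Analyticity cannot be dropped. For bounded $A$, targets with continuous paths can also be approximated with the supremum in time inside the expectation (Theorem \ref{th-path}).
\item For every $A$, sums of the form $\sum_k2^{-k}\log|\cdot|$ along chains of the pair $(B,D)$ give a sufficient condition and an obstruction (Theorem \ref{th-chain}). We obtain exact thresholds for weighted shifts with a diagonal self-adjoint generator (Theorem \ref{th-shift}) and for a family of heat and Schr\"odinger equations (Corollary \ref{cor-pde}).
\end{itemize}

Controllability of the \emph{terminal} state of a stochastic system has a large literature. We refer to \cite{Peng,BQT} and the recent classification \cite{LW} in finite dimensions, and to \cite{ST,Goreac} in Hilbert spaces. Tracking of whole trajectories is classical for deterministic finite dimensional systems \cite{BM}. In that setting, Zamorano and Zuazua \cite{ZZ} prove its duality with a property like \eqref{UC}. We know of no earlier characterization of \eqref{UC} for stochastic evolution equations with $D\ne0$.

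Several of our tools have older sources. The operator inequality is a dissipation inequality in the sense of Willems \cite{Willems}; see \cite{AZ} for its stochastic matrix form. We use it as in the theory of cheap control \cite{KS}, together with a successive approximation in the spirit of Wonham \cite{Wonham}. A Riccati description of stochastic null controllability appears in \cite{ST}. Lemma \ref{lem-occ} is related to Tanaka's formula and to Norris's lemma \cite{Norris}. The dyadic sum has the form of Brjuno's small divisor condition \cite{Brjuno}, and the convergence of scalar nested radicals was settled by Herschfeld \cite{Hersch}.

Section \ref{sec-pre} contains notation and three lemmas, which are proved in the appendices. Section \ref{sec-gen} treats general generators and normality, Section \ref{sec-root} the square root criterion, and Section \ref{sec-brj} the thresholds.

\section{Preliminaries}\label{sec-pre}

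\subsection{Notations and assumptions}

The following condition is in force throughout.

\medskip
\noindent{\bf (AS)} {\it The maps $f:[0,T]\times\Omega\times H\to H$ and $\sigma:[0,T]\times\Omega\times H\to\cL_2$ are progressively measurable for each $x$ and Lipschitz in $x$, uniformly in $(t,\omega)$. The processes $f(\cdot,0)$ and $\sigma(\cdot,0)$ are bounded.}
\medskip

We use three spaces of adapted processes,
\[
\bL=L^2_\F(0,T;H),\qquad \bC=C_\F([0,T];L^2(\Omega;H)),\qquad \bS=L^2_\F(\Omega;C([0,T];H)).
\]
Their squared norms are $\E\int_0^T|x|^2dt$, $\sup_t\E|x(t)|^2$ and $\E\sup_t|x(t)|^2$. The subspaces $\bC_0$ and $\bS_0$ consist of the processes vanishing at time $0$. Put
\[
(S*g)(t)=\int_0^tS(t-s)g(s)ds,\qquad (\Lambda u)(t)=(S*Bu)(t)+\int_0^tS(t-s)Du(s)dW(s).
\]
By the maximal inequality for contraction semigroups \cite[Chapter 6]{DZ}, stochastic convolution is bounded from $L^2_\F(0,T;\cL_2)$ to $\bS_0$. We write $R=(I-A)^{-1}$, $|x|_A=|(I-A)x|$ and $|x|_{A^*}=|(I-A^*)x|$. Both graph norms dominate $|x|$.

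Let $\cL_+(H)$ be the cone of bounded nonnegative self-adjoint operators. We shall use two elementary facts.
\begin{itemize}
\item[(F1)] If $q(x,u)$ is a bounded nonnegative quadratic form, then so is $\inf_uq(x,u)$. If such forms $q_n$ decrease pointwise to $q$, then $\inf_uq_n(x,u)$ decreases to $\inf_uq(x,u)$.
\item[(F2)] A decreasing sequence in $\cL_+(H)$ converges strongly. The square root on $\cL_+(H)$ preserves order and strong convergence of sequences.
\end{itemize}

Fix an orthonormal basis $\{\eta_i\}$ of $V$. Let $W_i$ be the corresponding real Brownian motions, and let $D_iu=(Du)\eta_i$. For a Hilbert space $X$, let $X^{(k)}$ be the space of square summable families $(x_w)$ in $X$, indexed by the words $w$ of length $k$ in the letters $i$. Thus $X^{(0)}=X$ and $H^{(1)}=\cL_2$. We extend $D$ to a map $H_1^{(k)}\to H^{(k+1)}$ of the same norm, with
\[
(Du)_{iw}=D_iu_w,\qquad (D^*v)_w=\sum_iD_i^*v_{iw}.
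\]
Other operators with values in $\cL_2$ are extended in the same way, and the remaining ones act entrywise. If $V=\R$, then $X^{(k)}=X$ and this notation can be ignored.

\subsection{Auxiliary results}

\begin{lemma}\label{lem-red}
{\rm(a)} There is a map $\Gamma$, which is a homeomorphism of each of $\bL$, $\bC$ and $\bS$, such that $\Gamma x^u=\Lambda u$ for all $u$, and $(\Gamma x)(0)=x(0)-\nu_0$ for $x\in\bC$.

{\rm(b)} The set $\{S*g:g\in\bL\}$ is dense in $\bL$, in $\bC_0$ and in $\bS_0$.
\end{lemma}

Hence all our density questions concern the range of $\Lambda$, and they do not depend on $f$, $\sigma$ or $\nu_0$. A bounded operator can be moved from $A$ to $f$ without changing $x^u$. We may therefore replace $A$ by $A-I$, and by $0$ if $A$ is bounded.

\begin{definition}\label{def-pair}
We call $(y,Y)\in L^2_\F(0,T;D(A^*))\times L^2_\F(0,T;\cL_2)$ a \emph{strong pair} if
\begin{equation}\label{pair}
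y(t)=y(0)+K(t)+\int_0^tY\,dW+M(t),\qquad t\in[0,T].
\end{equation}
Here $y(0)\in L^2_{\cF_0}(\Omega;H)$, and $K,M$ are adapted c\`adl\`ag $H$-valued processes starting at $0$. The total variation $|K|_{BV}$ is square integrable, and $M$ is a square integrable martingale whose coordinates are strongly orthogonal to every $W_i$.
\end{definition}

By the Kunita--Watanabe decomposition, every square integrable $H$-valued martingale has the form \eqref{pair} with $K=0$.

The operator inequality mentioned above has the unknown $P\in\cL_+(H)$ and reads
\begin{equation}\label{LOI}
|x|^2+2\ip{Px}{Ax+Bu}+\ip{PDu}{Du}\ge0,\qquad\forall\,x\in D(A),\ u\in H_1.
\end{equation}

\begin{lemma}\label{lem-ito}
Let $z=S(\cdot)e+S*g+\Lambda u$, where $e\in H$ and $g\in\bL$, and let $t\in[0,T]$.

{\rm(a)} If $g=0$ and $P$ solves \eqref{LOI}, then $\ip{Pe}{e}\le\E\ip{Pz(t)}{z(t)}+\E\int_0^t|z|^2ds$.

{\rm(b)} For every strong pair,
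\begin{equation}\label{product}
\begin{split}
\E\ip{z(t)}{y(t)}-\E\ip{e}{y(0)}={}&\E\int_0^t\Big(\ip{z}{A^*y}+\ip{g}{y}+\ip{u}{B^*y+D^*Y}\Big)ds\\
&+\E\int_0^t\ip{z}{dK}.
\end{split}
\end{equation}
\end{lemma}

The next estimate is the source of the square roots. Its right side does not depend on $N$.

\begin{lemma}\label{lem-occ}
Let $(y,Y)$ be a strong pair, let $N\in\cL_+(H)$ be invertible, and let $L>0$. Then
\[
\E\int_0^T\mathbf 1_{\{|Ny|<L\}}\ip{NY}{Y}\,dt\le4L\,\E\big(|y(T)|+|K|_{BV}\big).
\]
\end{lemma}

\section{A criterion for general generators}\label{sec-gen}

\begin{theorem}\label{th-general}
Let {\bf(AS)} hold. The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] The system \eqref{sys} is trackable.
\item[\rm(ii)] Its trajectories are dense in $\{\beta\in\bC:\beta(0)=\nu_0\}$.
\item[\rm(iii)] The only solution of \eqref{LOI} in $\cL_+(H)$ is $P=0$.
\end{itemize}
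In particular, trackability does not depend on $T$ or $\F$. If $f=a_1(t)x$ and $\sigma=b_1(t)x$, these statements are also equivalent to \eqref{UC}.
\end{theorem}

\begin{proof}
In the linear case with $\nu_0=0$, the definition of the transposition solution of \eqref{adj} gives
\[
\E\int_0^T\ip{x^u}{\alpha}dt=\E\int_0^T\ip{u}{B^*y+D^*Y}dt,
\]
as in the proof of \cite[Proposition 3.1]{FL}. So \eqref{UC} says that the adjoint of $u\mapsto x^u$ is injective, which is (i). Since $\bC_0$ is dense in $\bL$, (ii) implies (i).

Assume (i), and let $P$ solve \eqref{LOI}. Averaging Lemma \ref{lem-ito}(a) over $t$ gives
\[
\ip{Pe}{e}\le(1+|P|/T)\,|S(\cdot)e+\Lambda u|_\bL^2 .
\]
The infimum of the right side over $u$ is zero. This proves (iii).

It remains to deduce (ii) from (iii). A solution of \eqref{LOI} for $A-I$ is also a solution for $A$. Hence we may replace $A$ by $A-I$ and assume that $|S(t)|\le e^{-t}$.

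\medskip
{\bf Step 1.} For $\Pi\in\cL_+(H)$ and $\delta\ge0$, define $\cR_\delta(\Pi)\in\cL_+(H)$ by the deterministic problem
\begin{equation}\label{LQ}
\ip{\cR_\delta(\Pi)e}{e}=\inf_{u\in L^2(0,\infty;H_1)}\int_0^\infty\Big(|z|^2+\ip{\Pi Du}{Du}+\delta|u|^2\Big)dt,
\end{equation}
where $z'=Az+Bu$ and $z(0)=e$. The choice $u=0$ shows that $\cR_\delta(\Pi)\le I$. By (F1) and (F2), the sequence $P_0=I$, $P_{k+1}=\cR_0(P_k)$ decreases to a limit $P$ with $P=\cR_0(P)$.

Take $e\in D(A)$, use a constant control $u$ on $[0,h]$, and minimize after time $h$. This gives
\[
\ip{Pe}{e}\le\int_0^h\big(|z|^2+\ip{PDu}{Du}\big)dt+\ip{Pz(h)}{z(h)}.
\]
Since $z(h)=e+h(Ae+Bu)+o(h)$, the operator $P$ solves \eqref{LOI}. Thus $P=0$.

\medskip
{\bf Step 2.} Fix $e\in H$ and $\eps>0$. Choose $k\ge1$ with $\ip{P_ke}{e}<\eps$. Put $\Pi_k=I$ and $\Pi_j=\cR_\delta(\Pi_{j+1})$ for $j=k-1,\dots,0$. By (F1), $\ip{\Pi_0e}{e}<\eps$ for some $\delta>0$, which we now fix.

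The control weight in \eqref{LQ} is coercive and the cost is finite for every initial value. So the infimum defining $\Pi_j$ is attained, for all initial values, by one bounded feedback $u=F_jz$ \cite[Theorem 6.2.4]{CZ}. Put $F_k=0$ and $\Pi_{k+1}=0$, and let $S_j(\cdot)$ be the semigroup generated by $A+BF_j$. For $0\le j\le k$,
\begin{equation}\label{tele}
\int_0^\infty\Big(|S_j(r)v|^2+|\Pi_{j+1}^{1/2}DF_jS_j(r)v|^2\Big)dr\le|\Pi_j^{1/2}v|^2 .
\end{equation}
This holds for $v\in H$, and hence for $v\in H^{(j)}$. Define $H^{(j)}$-valued kernels by
\[
\kappa_0(r_0)=S_0(r_0)e,\qquad \kappa_{j+1}(r_0,\dots,r_{j+1})=S_{j+1}(r_{j+1})DF_j\kappa_j(r_0,\dots,r_j).
\]
Applying \eqref{tele} successively, we find
\begin{equation}\label{kernels}
\sum_{j=0}^k\int_{\R_+^{j+1}}|\kappa_j|^2\le\ip{\Pi_0e}{e}<\eps .
\end{equation}

{\bf Step 3.} Fix $s\in[0,T)$. For $t\in[s,T]$ and $0\le j<k$, let
\[
z_0(t)=\int_0^{t-s}S_0(r)e\,dr,\qquad z_{j+1}(t)=\int_s^tS_{j+1}(t-\tau)DF_jz_j(\tau)dW(\tau).
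\]
Put $z=\sum_{j\le k}z_j$ and $u=\sum_{j\le k}F_jz_j$. As $F_k=0$, the process $z$ is the mild solution of
\[
dz=(Az+Bu+e)dt+Du\,dW(t),\qquad z(s)=0.
\]
The It\^o isometry, used $j$ times, and the Cauchy--Schwarz inequality give
\[
\E|z_j(t)|^2=\int_{r_1+\dots+r_j<t-s}\Big|\int_0^{t-s-r_1-\dots-r_j}\kappa_j\,dr_0\Big|^2dr_1\cdots dr_j\le T\int_{\R_+^{j+1}}|\kappa_j|^2 .
\]
The variables $z_j(t)$ belong to different Wiener chaoses, so they are orthogonal. By \eqref{kernels}, $\E|z(t)|^2\le T\eps$ for all $t$.

Extend $z$ and $u$ by zero to $[0,s]$. If $\xi$ is a bounded real $\cF_s$-measurable variable, then
\[
\xi z=\Lambda(\xi u)+S*(\xi\mathbf 1_{(s,T]}e).
\]
Since $\eps$ is arbitrary, $S*(\xi\mathbf 1_{(s,T]}e)$ lies in the closure of the range of $\Lambda$ in $\bC_0$. The processes $\xi\mathbf 1_{(s,T]}e$ span a dense subspace of $\bL$, and $g\mapsto S*g$ is continuous from $\bL$ to $\bC_0$. Lemma \ref{lem-red} now gives (ii).
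\end{proof}

We apply this to the constraints of \cite{FL}, namely $\E g^0(x(t))\le0$ on $[0,T]$ and $\E g^j(x(T))\le0$ for $1\le j\le n$. The functions $g^j$ have Lipschitz gradients. Let $\bar x\in\bS$ be a feasible state with $\bar x(0)=\bar\nu_0\in H$. Let $\mathcal I^0$ be its compact set of active times and $\mathcal I$ its set of active final constraints. Consider the inequalities
\begin{equation}\label{strict}
\E\ip{g^0_x(\bar x(t))}{\beta(t)}<0\quad(t\in\mathcal I^0),\qquad\E\ip{g^j_x(\bar x(T))}{\beta(T)}<0\quad(j\in\mathcal I).
\end{equation}
The first order condition \cite[Theorem 3.1]{FL} holds in normal form if some admissible linearized trajectory satisfies \eqref{strict}.

\begin{corollary}\label{cor-normal}
Suppose that the linearized system has the form \eqref{sys}, with unconstrained controls, and that it satisfies \eqref{UC}. Let $\mathcal T\subset H$ be a set of initial values containing $0$. Then some trajectory starting in $\mathcal T$ satisfies \eqref{strict} if and only if both of the following hold:
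\begin{itemize}
\item[\rm(a)] some $\beta\in\bC$ satisfies \eqref{strict};
\item[\rm(b)] either $0\notin\mathcal I^0$, or $\ip{g^0_x(\bar\nu_0)}{\nu_1}<0$ for some $\nu_1\in\mathcal T$.
\end{itemize}
\end{corollary}

\begin{proof}
Necessity is immediate. For sufficiency, take $\nu_1=0$ if $0\notin\mathcal I^0$. By continuity, there is $\tau\in(0,T)$ such that $\E\ip{g_x^0(\bar x(t))}{\nu_1}<0$ on $\mathcal I^0\cap[0,\tau]$. Let $\chi(t)=(1-t/\tau)^+$. The process $\chi\nu_1+(1-\chi)\beta$ starts at $\nu_1$ and satisfies \eqref{strict}. These inequalities define an open subset of $\bC$, so Theorem \ref{th-general}(ii) applies.
\end{proof}

\begin{remark}
Proposition 3.1 of \cite{FL} draws this conclusion without (b). Its proof passes from convergence for almost every $t$ to uniform convergence, which does not follow from continuity alone. For constant $B$ and $D$, Theorem \ref{th-general} supplies that step, and (b) is exactly the additional hypothesis required.
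\end{remark}

\section{The nested square root criterion}\label{sec-root}

For $\Pi\in\cL_+(H)$, define $\Phi(\Pi)\in\cL_+(H)$ by the least squares problem
\begin{equation}\label{Phi}
\ip{\Phi(\Pi)x}{x}=\inf_{u\in H_1}\Big\{|R(x-Bu)|^2+\ip{\Pi Du}{Du}\Big\},
\end{equation}
and put
\begin{equation}\label{Q}
Q_0=I,\qquad Q_{k+1}=\sqrt{\Phi(Q_k)}.
\end{equation}
The map $\Phi$ is monotone, and $\Phi(\Pi)\le R^*R\le I$. By (F1) and (F2), $Q_k$ decreases strongly to an operator $Q$ with $Q^2=\Phi(Q)$. An induction also shows that
\begin{equation}\label{maximal}
0\le P\le I\ \text{ and }\ P^2\le\Phi(P)\quad\Longrightarrow\quad P\le Q.
\end{equation}

We begin with a unique continuation result, valid for every $A$.

\begin{proposition}\label{prop-uc}
Assume that $Q=0$. If $(y,Y)$ is a strong pair and $B^*y+D^*Y=0$ a.e., then $y=0$ a.e.
\end{proposition}

\begin{proof}
Fix $k\ge1$ and $\delta>0$. Put $\Pi_k=I$ and $\Pi_j=(\Phi(\Pi_{j+1})+\delta I)^{1/2}$ for $j=k-1,\dots,0$. These operators are invertible. Let $N_j=\Pi_j^{-1}$. By (F1) and (F2), $\Pi_0\to Q_k$ strongly as $\delta\downarrow0$.

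\medskip
{\bf Step 1.} At almost every $(t,\omega)$, and for all $x\in H$ and $u\in H_1$,
\[
\ip{y}{x}=\ip{(I-A^*)y}{R(x-Bu)}-\ip{N_{j+1}^{1/2}Y}{\Pi_{j+1}^{1/2}Du}.
\]
Apply the Cauchy--Schwarz inequality and minimize over $u$. We get
\[
\ip{y}{x}^2\le\big(|y|_{A^*}^2+\ip{N_{j+1}Y}{Y}\big)|\Pi_jx|^2 .
\]
Taking $x=N_j^2y$ gives
\begin{equation}\label{pointwise}
|N_jy|^2\le|y|_{A^*}^2+\ip{N_{j+1}Y}{Y},\qquad0\le j<k.
\end{equation}

{\bf Step 2.} Let $\mu=dt\times\mathbb P$, $C_0=\E\int_0^T|y|^2_{A^*}dt$ and $C_1=4\E(|y(T)|+|K|_{BV})$. For $L>0$, put $E_j=\{|N_jy|\ge2^jL\}$. Integrate \eqref{pointwise} over $E_j\setminus E_{j+1}$, and use Lemma \ref{lem-occ} with $N_{j+1}$ and $2^{j+1}L$. This yields
\[
4^jL^2\mu(E_j\setminus E_{j+1})\le C_0+2^{j+1}LC_1,\qquad 0\le j<k.
\]
Also $4^kL^2\mu(E_k)\le C_0$, because $N_k=I$. Summing, we obtain
\begin{equation}\label{weak}
\mu\{|N_0y|\ge L\}\le\frac{2C_0}{L^2}+\frac{4C_1}{L}.
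\end{equation}
The right side does not depend on $k$ or $\delta$.

\medskip
{\bf Step 3.} Fix $e\in H$, $\eps>0$ and $L>0$. Since $Q=0$, we can choose first $k$ and then $\delta$ so that $L|\Pi_0e|\le\eps$. As $|\ip{y}{e}|\le|N_0y|\,|\Pi_0e|$, the set $\{|\ip{y}{e}|>\eps\}$ is contained in $E_0$. Its measure is therefore bounded by the right side of \eqref{weak}, for every $L$. So it is a null set. Since $H$ is separable, $y=0$ a.e.
\end{proof}

\begin{theorem}\label{th-root}
Let {\bf(AS)} hold. If \eqref{sys} is trackable, then $Q=0$. If the semigroup $S(\cdot)$ is analytic, then \eqref{sys} is trackable if and only if $Q=0$.
\end{theorem}

\begin{proof}
Let $x\in D(A)$ and $u\in H_1$. Since $Q^2=\Phi(Q)$ and $|RAx|=|Rx-x|\le2|x|$, we have
\[
|Q(Ax+Bu)|^2\le4|x|^2+\ip{QDu}{Du}.
\]
Therefore
\[
2\ip{Qx}{Ax+Bu}\ge-|x|^2-|Q(Ax+Bu)|^2\ge-5|x|^2-\ip{QDu}{Du}.
\]
So $Q/5$ solves \eqref{LOI}, and the first assertion follows from Theorem \ref{th-general}.

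Now let $S(\cdot)$ be analytic and $Q=0$. Suppose that $\alpha\in\bL$ is orthogonal to the range of $\Lambda$. Define, for each $\omega$,
\[
w(t)=\int_t^TS^*(s-t)\alpha(s)ds.
\]
Analytic semigroups on Hilbert spaces have maximal $L^2$-regularity \cite{dS}. That is, $w(t)\in D(A^*)$ for a.e. $t$, $w'=-A^*w-\alpha$, and $\int_0^T|w|^2_{A^*}dt\le C\int_0^T|\alpha|^2dt$. Hence $y(t)=\E(w(t)|\cF_t)$ has a version in $L^2_\F(0,T;D(A^*))$, and
\[
y(t)=\E\Big(\int_0^T(A^*y+\alpha)ds\,\Big|\,\cF_t\Big)-\int_0^t(A^*y+\alpha)ds.
\]
Decomposing the martingale, we obtain a strong pair $(y,Y)$ with $dK=-(A^*y+\alpha)dt$ and $y(T)=0$. Formula \eqref{product} becomes
\[
\E\int_0^T\ip{S*g+\Lambda u}{\alpha}dt=\E\int_0^T\big(\ip{g}{y}+\ip{u}{B^*y+D^*Y}\big)dt.
\]
With $g=0$, this gives $B^*y+D^*Y=0$. So $y=0$ by Proposition \ref{prop-uc}. With $u=0$, it then shows that $\alpha$ is orthogonal to every $S*g$. By Lemma \ref{lem-red}(b), $\alpha=0$.
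\end{proof}

The cones in \cite{FL} lie in $\bS$, and the multipliers there are processes of bounded variation. Proposition \ref{prop-uc} allows such sources, which gives the following improvement.

\begin{theorem}\label{th-path}
Let {\bf(AS)} hold and let $A$ be bounded. If \eqref{sys} is trackable, then
\[
\inf_u\ \E\sup_{t\in[0,T]}|x^u(t)-\beta(t)|^2=0\qquad\text{for every }\beta\in\bS\text{ with }\beta(0)=\nu_0.
\]
\end{theorem}

\begin{proof}
We may take $A=0$, and then $Q=0$ by Theorem \ref{th-root}. Let $\ell$ be a bounded linear functional on $\bS_0$ that vanishes on the range of $\Lambda$. By the Hahn--Banach theorem and \cite[Lemma 3.3]{FL}, there is an adapted c\`adl\`ag process $\psi$, with $\psi(0)=0$ and $\E|\psi|_{BV}^2<\infty$, such that $\ell(z)=\E\int_0^T\ip{z}{d\psi}$ on $\bS_0$.

The process $y(t)=\E(\psi(T)|\cF_t)-\psi(t)$ gives a strong pair with $K=-\psi$ and $y(T)=0$. By \eqref{product},
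\[
\ell(S*g+\Lambda u)=\E\int_0^T\big(\ip{g}{y}+\ip{u}{B^*y+D^*Y}\big)dt.
\]
As before, $B^*y+D^*Y=0$, hence $y=0$, and hence $\ell(S*g)=0$ for all $g$. By Lemma \ref{lem-red}(b), $\ell=0$. So the range of $\Lambda$ is dense in $\bS_0$, and Lemma \ref{lem-red}(a) completes the proof.
\end{proof}

\begin{corollary}\label{cor-radical}
Let $A$ be bounded, $H_1=H$ and $B=I$. Put $G_0=I$ and $G_{k+1}=\sqrt{D^*G_kD}$. Then $G_k$ converges strongly, and \eqref{sys} is trackable if and only if the limit is zero.
\end{corollary}

\begin{proof}
Take $A=0$. Minimizing over $x$ turns \eqref{LOI} into $P^2\le D^*PD$. Let $c>|D|^2$. The same iteration started at $cI$ gives $c^{2^{-k}}G_k$. By (F2), this sequence decreases to a solution of $G^2=D^*GD$, and $G_k$ has the same limit. Every solution $P$ of the inequality satisfies $P\le cI$, and so $P\le G$ by induction. Now apply Theorem \ref{th-general}.
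\end{proof}

\section{Thresholds of Brjuno type}\label{sec-brj}

For weighted shifts, the criterion can be evaluated exactly.

\begin{theorem}\label{th-shift}
Let $H_1=H$ have an orthonormal basis $\{h_k\}_{k\ge0}$, and let $V=\R$. Suppose that
\[
B=I,\qquad Dh_k=d_kh_{k+1},\qquad Ah_k=(1-\lambda_k)h_k,
\]
where $0<d_k\le1$, $\lambda_k\ge1$ and $A$ is self-adjoint. Under {\bf(AS)}, the system \eqref{sys} is trackable if and only if
\begin{equation}\label{BH}
\sum_{k\ge0}2^{-k}\log\frac1{d_k}=\infty\qquad\text{or}\qquad\sup_{k\ge0}2^{-k}\log\lambda_k=\infty .
\end{equation}
\end{theorem}

\begin{proof}
If $\Pi=\operatorname{diag}(p_k)$, problem \eqref{Phi} separates into scalar problems. The operator $\Phi(\Pi)$ is diagonal, and its $k$th entry is $ab/(a+b)$, where $a=\lambda_k^{-2}$ and $b=d_k^2p_{k+1}$. This number lies between $\frac12\min(a,b)$ and $\min(a,b)$.

It follows that $Q=\operatorname{diag}(q_k)$, with $q_k\le1/\lambda_k$ and $q_k^2\le d_k^2q_{k+1}$. Thus, for $n>k$,
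\[
2^{-k}\log q_k\le\sum_{j=k}^{n-1}2^{-j}\log d_j-2^{-n}\log\lambda_n .
\]
Both terms on the right are nonpositive. Under \eqref{BH}, their sum is unbounded below in $n$, and so $Q=0$.

If \eqref{BH} fails, let $c=\sup_k2^{-k}\log\lambda_k$ and define $p_k>0$ by
\[
2^{-k}\log p_k=-c+\sum_{j\ge k}2^{-j}\log d_j .
\]
Then $p_k\le1/\lambda_k$ and $p_k^2=d_k^2p_{k+1}$. Hence $P=\frac12\operatorname{diag}(p_k)$ satisfies $P^2\le\Phi(P)$, and $Q\ne0$ by \eqref{maximal}. Theorem \ref{th-root} gives the conclusion in both cases.
\end{proof}

Taking $\lambda_k=1$, we see that for any bounded $A$ the first condition in \eqref{BH} alone decides the question.

\begin{remark}
Analyticity cannot be dropped from Theorem \ref{th-root}. Regard complex $\ell^2$ as a real Hilbert space. Take $B=I$, $d_k=1$ and $Ah_k=\mathrm i\lambda_kh_k$, with $\sup_k2^{-k}\log\lambda_k=\infty$. The first half of the proof above gives $Q=0$. However, $A$ is skew-adjoint and $D$ is an isometry, so the left side of \eqref{LOI} for $P=I$ equals $|x+u|^2$. The system is therefore not trackable.
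\end{remark}

The dyadic scale is not special to shifts.

\begin{definition}
A \emph{forward chain} is a sequence $e_k\in H^{(k)}$, $k\ge0$, such that $e_k=Bu_k$ and $e_{k+1}=Du_k$ for some $u_k\in H_1^{(k)}$. A \emph{backward chain} is a sequence $v_k\in H^{(k)}$, $k\ge0$, such that $B^*v_k=D^*v_{k+1}$.
\end{definition}

For $B=I$, these are the orbits of $D$ and the backward orbits of $D^*$. Below, $\log0=-\infty$.

\begin{theorem}\label{th-chain}
Let {\bf(AS)} hold.
\begin{itemize}
\item[\rm(a)] Suppose that a set with dense span in $H$ consists of first terms $e_0$ of forward chains satisfying $e_k\in D(A)^{(k)}$ for $k\ge1$ and
\begin{equation}\label{forward}
\sum_{k\ge1}2^{-k}\log|e_k|_A=-\infty .
\end{equation}
Then \eqref{sys} is trackable.
\item[\rm(b)] Suppose that there is a backward chain with $v_0\ne0$, $v_k\in D(A^*)^{(k)}$ for $k\ge0$, and
\begin{equation}\label{backward}
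\sum_{k\ge1}2^{-k}\log^+|v_k|_{A^*}<\infty .
\end{equation}
Then \eqref{sys} is not trackable.
\item[\rm(c)] Suppose that $S(\cdot)$ is analytic, $B=I$, and \eqref{sys} is not trackable. Then there is a backward chain with $v_0\neq0$ and $\sup_k2^{-k}\log^+|v_k|<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Step 1.} We prove (a). Let $P$ solve \eqref{LOI}, and put $c=1+4|P|$. Summing \eqref{LOI} over entries, we get
\[
c|x|_A^2+2\ip{Px}{Bu}+\ip{PDu}{Du}\ge0,\qquad x\in D(A)^{(k)},\ u\in H_1^{(k)}.
\]
The discriminant inequality gives $\ip{Px}{Bu}^2\le c|x|_A^2\ip{PDu}{Du}$.

For a chain as in (a), put $a_k=|e_k|_A$ and $m_k=\sup\{\ip{Px}{e_k}:|x|_A\le1\}$. Taking $u=u_k$, we find
\[
m_k^2\le c\ip{Pe_{k+1}}{e_{k+1}}\le c\,a_{k+1}m_{k+1}.
\]
Since $m_n\le|P|a_n$, it follows that
\[
m_0\le c\,(|P|a_n)^{2^{-n}}\prod_{k=1}^na_k^{2^{-k}},\qquad n\ge1.
\]
If some $a_k$ vanishes, then $m_0=0$. Otherwise \eqref{forward} forces $a_n<1$ for infinitely many $n$, and the right side tends to zero along these $n$. In both cases $Pe_0=0$. Thus $P=0$, and Theorem \ref{th-general} applies.

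\medskip
{\bf Step 2.} We prove (b) by constructing a strong pair with $B^*y+D^*Y=0$ and $y(0)=v_0$. First we choose damping rates. Let
\[
b_k=|v_k|_{A^*},\qquad c_k=2^k\max(1,b_k)^2,\qquad\theta=\sum_{k\ge1}2^{-k}\log c_k .
\]
By \eqref{backward}, $\theta<\infty$. Put $n_0=\pi_0=\exp(2\theta)$, and for $k\ge1$ put $n_k=\pi_{k-1}/c_k$ and $\pi_k=n_k\pi_{k-1}$. Then $2^{-k}\log\pi_k=2\theta-\sum_{j=1}^k2^{-j}\log c_j$. Consequently, for $k\geq1$,
\[
\log n_k=2^{k-1}\Big(2\theta-\sum_{j=1}^{k-1}2^{-j}\log c_j-2\cdot2^{-k}\log c_k\Big)\ge0 .
\]
Also $n_k^2/\pi_k=1/c_k$ for $k\ge1$. We have obtained
\begin{equation}\label{rates}
n_k\ge1,\qquad\pi_k=n_0\cdots n_k,\qquad\sum_{k\ge0}\frac{n_k^2b_k^2}{\pi_k}<\infty .
\end{equation}

Write $|w|$ for the length of a word and $v_w$ for the corresponding entry of $v_{|w|}$. Define real processes by $\zeta_\emptyset(t)=\exp(-n_0t/2)$ and
\[
d\zeta_{iw}=-\tfrac12n_{|w|+1}\zeta_{iw}\,dt-\zeta_w\,dW_i(t),\qquad\zeta_{iw}(0)=0.
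\]
By the It\^o isometry and induction, $\E\zeta_w(t)\zeta_{w'}(t)=0$ for $w\ne w'$, and $\E\int_0^T\zeta_w^2dt\le1/\pi_{|w|}$. Set
\[
y=\sum_w\zeta_wv_w,\qquad\varphi=-\frac12\sum_wn_{|w|}\zeta_wv_w,\qquad Y\eta_i=-\sum_w\zeta_wv_{iw}.
\]
These are orthogonal series in $L^2_\F(0,T;D(A^*))$, $\bL$ and $L^2_\F(0,T;\cL_2)$. Their squared norms are at most
\[
\sum_k\frac{b_k^2}{\pi_k},\qquad\sum_k\frac{n_k^2b_k^2}{\pi_k},\qquad\sum_k\frac{n_kb_k^2}{\pi_k},
\]
respectively. So they converge by \eqref{rates}. Passing to the limit in finite sums gives $dy=\varphi\,dt+Y\,dW$ and $y(0)=v_0$. Moreover,
\[
B^*y+D^*Y=\sum_w\zeta_w\Big(B^*v_w-\sum_iD_i^*v_{iw}\Big)=0.
\]

Let $z=S(\cdot)v_0+\Lambda u$. By \eqref{product},
\[
|v_0|^2=\E\ip{z(t)}{y(t)}-\E\int_0^t\ip{z}{A^*y+\varphi}ds .
\]
Averaging over $t$ gives $|v_0|^2\le C|z|_\bL$, with $C$ independent of $u$. So the range of $\Lambda$ is not dense in $\bL$.

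\medskip
{\bf Step 3.} We prove (c). By Theorem \ref{th-root}, $Q\ne0$. Taking $u=x$ in \eqref{Phi} gives $|Qx|\le|Q^{1/2}Dx|$. Hence $Q=U^*Q^{1/2}D$ for some contraction $U:H\to\cL_2$. Taking adjoints, we get $Q=D^*Q^{1/2}U$.

Choose a unit vector $x_0$ with $Qx_0\ne0$, and let $\eps\in(0,1)$. Given a nonzero $x_j\in H^{(j)}$, split the spectrum of $Q^{1/2}$ at the level $\eps^{j+1}/|x_j|$. This gives
\[
Q^{1/2}Ux_j=r_{j+1}+Qx_{j+1},\qquad|r_{j+1}|\le\eps^{j+1},\qquad|x_{j+1}|\le\eps^{-j-1}|x_j|^2 .
\]
If $x_j=0$, take $r_{j+1}=x_{j+1}=0$. By induction, $2^{-j}\log^+|x_j|\le\log(1/\eps)\sum_{i\ge1}i2^{-i}$. For $\eps|D|<1$, put
\[
v_j=Qx_j-\sum_{i\ge1}(D^*)^ir_{j+i}.
\]
Since $Qx_j=D^*(r_{j+1}+Qx_{j+1})$, we have $v_j=D^*v_{j+1}$. Finally, $|v_j-Qx_j|\le\eps|D|/(1-\eps|D|)$. This proves the growth bound, and it gives $v_0\ne0$ when $\eps$ is small.
\end{proof}

\begin{corollary}\label{cor-pde}
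Let $\gamma>1$, let $\vartheta=1$ or $\vartheta=\mathrm i$, and let $W$ be a real Brownian motion. On $H=H_1=L^2(\R;\mathbb C)$, regarded as a real Hilbert space, consider
\[
dx(t,\xi)=\big(\vartheta\,\partial_\xi^2x(t,\xi)+u(t,\xi)\big)dt+\exp(-\gamma^{\xi})\,u(t,\xi-1)\,dW(t).
\]
This system is trackable if and only if $\gamma\ge2$. The same is true after adding any terms $f$ and $\sigma$ that satisfy {\bf(AS)}.
\end{corollary}

\begin{proof}
Here $D(A)=D(A^*)=H^2(\R)$. Let $s_0=0$ and $s_k=\gamma+\dots+\gamma^k$. For a nonzero $e\in C_c^\infty(\R)$, define
\[
e_k(\xi+k)=\exp(-s_k\gamma^\xi)\,e(\xi),\qquad v_k(\xi+k)=\exp(s_k\gamma^\xi)\,e(\xi).
\]
Direct substitution shows that $e_{k+1}=De_k$ and $v_k=D^*v_{k+1}$. On the support of $e$, the function $\gamma^\xi$ lies between two positive constants. Hence there are $c,C>0$ such that
\[
\log|e_k|_{H^2}\le C-c\gamma^k,\qquad\log|v_k|_{H^2}\le C\gamma^k .
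\]
So \eqref{forward} holds if $\gamma\ge2$, and \eqref{backward} holds if $\gamma<2$.
\end{proof}

\begin{remark}
Let $B=I$ and $\dim H=n<\infty$. Then trackability means that $D^n=0$. Sufficiency follows from Theorem \ref{th-chain}(a). Conversely, let $\Pi$ be the orthogonal projection onto $(\ker D^n)^\perp$. As $\ker D^{n+1}=\ker D^n$, the equality $\Pi Du=0$ implies $\Pi u=0$. So a small positive multiple of $\Pi$ solves $P^2\le D^*PD$, and trackability forces $\Pi=0$.

In infinite dimensions, quasinilpotency is not a substitute. The shifts with weights $d_k=\exp(-\gamma^k)$, $\gamma>1$, are all compact with spectrum $\{0\}$. For $A=0$ and $B=I$, they give trackable systems only when $\gamma\ge2$.
\end{remark}

\begin{remark}
We have not treated operators $B$ and $D$ that are unbounded or that depend on $(t,\omega)$. We do not know whether Theorem \ref{th-path} holds for unbounded $A$.
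\end{remark}

\appendix

\section{Proof of Lemma \ref{lem-red}}

(a) Put $\Gamma x=x-S(\cdot)\nu_0-\mathcal Kx$, where
\[
(\mathcal Kx)(t)=\int_0^tS(t-s)f(s,x(s))ds+\int_0^tS(t-s)\sigma(s,x(s))dW(s).
\]
By (AS) and the maximal inequality, $\mathcal K$ maps $\bL$ into $\bS_0$, and
\[
\E\sup_{r\le t}|(\mathcal Kx-\mathcal K\tilde x)(r)|^2\le C\int_0^t\E|x-\tilde x|^2ds .
\]
For large $\lambda$, the map $\mathcal K$ is therefore a strict contraction for each of the equivalent squared norms
\[
\int_0^Te^{-\lambda t}\E|x(t)|^2dt,\qquad\sup_te^{-\lambda t}\E|x(t)|^2,\qquad\sup_te^{-\lambda t}\E\sup_{r\le t}|x(r)|^2 .
\]
So $\Gamma$ is a bi-Lipschitz bijection of each space. The identity $\Gamma x^u=\Lambda u$ is the definition of a mild solution.

(b) Let $J_n=n(nI-A)^{-1}$. These contractions converge to $I$, uniformly on compact sets. Extend $\beta\in\bC_0$ by zero to negative times, and put
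\[
\beta_n(t)=nJ_n\int_{t-1/n}^t\beta(s)ds .
\]
Then $\beta_n(0)=0$ and $\beta_n',A\beta_n\in\bL$. Hence $\beta_n=S*(\beta_n'-A\beta_n)$. The map $\beta:[0,T]\to L^2(\Omega;H)$ is uniformly continuous and has compact range, so $\beta_n\to\beta$ in $\bC$. If $\beta\in\bS_0$, the same argument applies to each path, and dominated convergence gives $\beta_n\to\beta$ in $\bS$. Finally, $\bC_0$ is dense in $\bL$.\qed

\section{Proof of Lemma \ref{lem-ito}}

With $J_n$ as above, the process $z_n=J_nz$ converges to $z$ in $\bS$. It is a strong solution of
\[
dz_n=\big(Az_n+J_n(g+Bu)\big)dt+J_nDu\,dW(t).
\]

(a) By It\^o's formula and \eqref{LOI} at $(z_n,u)$, the drift of $\ip{Pz_n}{z_n}$ is at least
\[
-|z_n|^2+2\ip{Pz_n}{(J_n-I)Bu}+\big(\ip{PJ_nDu}{J_nDu}-\ip{PDu}{Du}\big).
\]
The last two terms tend to zero in $L^1(dt\times\mathbb P)$. Integrate, take expectations, and let $n\to\infty$.

(b) Apply the product rule to $\ip{z_n}{y}$. The process $z_n$ is continuous and $M$ is orthogonal to $W$, so the covariation term is $\ip{J_nDu}{Y}dt$. Both $\sup_t|z_n(t)|$ and $\sup_t|y(t)|$ are square integrable. By the Burkholder--Davis--Gundy inequality, the local martingale terms are therefore martingales. Take expectations, write $\ip{Az_n}{y}=\ip{z_n}{A^*y}$, and let $n\to\infty$.\qed

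\section{Proof of Lemma \ref{lem-occ}}

{\bf Step 1.} Assume that $\dim H<\infty$. Let $\chi:[0,4L^2)\to[0,\infty)$ be smooth, convex and nondecreasing, equal to zero on $[0,L^2]$, and tending to infinity at $4L^2$. Put
\[
\Theta(p)=\tfrac12\ip{N^{-1}p}{p}+\chi(|p|^2),\qquad\phi(x)=\max_{|p|<2L}\big\{\ip{p}{x}-\Theta(p)\big\}.
\]
The Hessian of $\Theta$ is positive definite, and $\Theta$ blows up at the boundary of the ball. So the maximum is attained at the unique solution $p(x)$ of $\nabla\Theta(p)=x$. By the inverse function theorem, $p(\cdot)=\nabla\phi$ is smooth. Thus $\phi$ is smooth and convex, with
\[
0\le\phi(x)\le2L|x|,\qquad|\nabla\phi|\le2L .
\]
On the open set $\{|Nx|<L\}$ we have $p(x)=Nx$, and hence $\nabla^2\phi=N$.

Apply It\^o's formula for c\`adl\`ag semimartingales to $\phi(y)$. The continuous martingale part of $y$ is the sum of the orthogonal martingales $\int Y\,dW$ and $M^c$. By convexity, the jump terms and the second order term from $M^c$ are nonnegative. Therefore
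\[
\phi(y(T))\ge\phi(y(0))+\int_0^T\ip{\nabla\phi(y(t-))}{dy(t)}+\frac12\int_0^T\mathbf 1_{\{|Ny|<L\}}\ip{NY}{Y}dt .
\]
Since $|\nabla\phi|\le2L$, the first integral has expectation at least $-2L\,\E|K|_{BV}$. This proves the estimate.

\medskip
\noindent{\bf Step 2.} In general, let $O_n$ be finite rank orthogonal projections increasing to $I$. Apply Step 1 on the range of $O_n$, to the process $O_ny$ and the operator $O_nNO_n$. The right side of the estimate does not increase under projection. Pointwise, $|O_nNO_ny|\to|Ny|$ and $\ip{NO_nY}{O_nY}\to\ip{NY}{Y}$. Fatou's lemma completes the proof.\qed

\end{document}
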